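# Minimax exponents for periodic deconvolution under a dyadic decay condition

Claude

*Autonomous unpublished manuscript*

**Summary.** The WaveD deconvolution method applies whenever the inverse squared Fourier coefficients of the kernel, averaged over dyadic blocks, grow like a power. We study how far any estimator can improve the exponent in its rate of convergence, for square integrable kernels, Besov balls $B^s_{\pi,r}$ and $L^p$-loss, $1<p<\infty$. In the dense case no improvement is possible. In the sparse case each kernel has a critical index $\pi_g$, which depends on neither $s$ nor $p$: the WaveD exponent is optimal if and only if $\pi\ge\pi_g$. Every value of $\pi_g$ in $[1,\infty]$ occurs. For fixed $\pi$ and $p$ we find all functions of $s$ that arise as minimax exponents. After a change of variable they are exactly the convex curves between two explicit broken lines. For fixed $p>2$ we also characterize the joint dependence on $s$ and $\pi\ge2$. Logarithmic factors and adaptation are not studied.

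*Keywords*: Besov space; Deconvolution; Elbow effect; $\Lambda(p)$-set; Minimax lower bound

## 1. Deconvolution with irregular kernels

Consider the recovery of a periodic function $f$ from
$$Y_n(\mathrm dt)=f*g(t)\,\mathrm dt+\varepsilon\,W(\mathrm dt),\qquad t\in T=[0,1],\quad \varepsilon=n^{-1/2},\tag{1}$$
where $W$ is white noise and the kernel $g$ is known. The WaveD estimator of Johnstone *et al.* (2004) requires only that the Fourier coefficients of $g$ satisfy
$$2^{-j}\sum_{2^j\le |l|<2^{j+1}}|g_l|^{-2}\asymp 2^{2j\nu}$$
(condition $C_\nu$). For $f\in B^s_{\pi,r}$, with $s\ge1/\pi$ and a restriction on $r$, its $L^p$-risk is $O[\{\log(n)/n\}^{\alpha_W}]$. When $\nu>\frac12$,
$$\alpha_W=\min\left\{\frac{sp}{2s+2\nu+1},\ \frac{(s-1/\pi+1/p)p}{2(s-1/\pi)+2\nu+1}\right\}.\tag{2}$$
The second term is the smaller in the *sparse case* $s<(\nu+\frac12)(p/\pi-1)$. The remaining parameters form the *dense case*, and the transition is called the elbow.

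Upper bounds of this type have been extended to almost all boxcar widths (Kerkyacharian *et al.*, 2007), to several channels (Pensky and Sapatinas, 2011) and to dependent noise (Kulik *et al.*, 2015). Besov lower bounds were given by Donoho (1995), Willer (2005) and Pensky and Sapatinas (2009). They rest on a wavelet–vaguelette decomposition, or on $|g_l|$ being at most of order $|l|^{-\nu}$, pointwise or on average. Condition $C_\nu$ implies neither property. For the boxcar, Johnstone and Raimondo (2004) obtained quadratic loss lower bounds over Fourier ellipsoids and hyperrectangles.

Our purpose is to describe the minimax exponents that are compatible with $C_\nu$ itself, for square integrable kernels. They always lie between $\alpha_W$ and
$$\alpha^*=\min\left\{\frac{sp}{2s+2\nu+1},\ \frac{(s-1/\pi+1/p)p}{2(s-1/\pi)+2}\right\}.\tag{3}$$
For fixed $\pi$ and $p$, the only further constraint is a convexity property in $s$. For example, there is a continuous probability density with $\nu=\frac32$, the value for the boxcar, whose minimax mean integrated squared error over a ball of $B^s_{1,r}$ is
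$$n^{-1+1/\sqrt{2s}+o(1)}\quad(\tfrac12<s\le2),\qquad n^{-s/(s+2)+o(1)}\quad(s\ge2).\tag{4}$$
This exponent is continuously differentiable, so there is no elbow. Despite this freedom, the set of $(s,\pi,p)$ at which $\alpha_W$ is optimal is determined by a single number attached to the kernel.

Section 2 fixes notation and recalls three inequalities. Section 3 constructs the kernels that serve as examples, and Section 4 states the results. Proofs are in Appendices A and B.

## 2. Preliminaries

### 2.1. Kernels and target functions

Let $e_l$, $l\in\mathbb Z$, be the complex Fourier basis of $L^2(T)$. Let $\mathcal G_\nu$ be the set of real $g\in L^2(T)$ that satisfy $C_\nu$ and have no vanishing Fourier coefficient. The Cauchy–Schwarz inequality forces $\nu>\frac12$, which we assume from now on. Put $\gamma=\nu+\frac12>1$. Then
$$V_N:=\sum_{|l|\le N}|g_l|^{-2}\asymp N^{2\gamma}.$$

Throughout, $N=2^j$ and $\mathcal T_N$ is the space of real trigonometric polynomials of degree at most $N$. Constants $c,C>0$ do not depend on $j$, $n$ or $f$. We write $a\preceq b$ for $a\le C(1+j)^Cb$.

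Fix a smooth even function $\chi$, non-increasing on $[0,\infty)$, equal to 1 on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Let $\Delta_0$ be the Fourier multiplier with symbol $\chi(l)$, and $\Delta_j$, $j\ge1$, that with symbol $\chi(l/2^j)-\chi(l/2^{j-1})$. Multipliers with symbol $\chi\{(l-l_0)/M\}$, $M\ge1$, are bounded on all $L^\pi$, $1\le\pi\le\infty$, uniformly in $l_0$ and $M$.

For $1<p<\infty$, $1\le\pi\le\infty$ and $s>(1/\pi-1/p)_+$, set
$$\mathcal B^s_\pi=\{f:\|\Delta_jf\|_\pi\le2^{-js}\text{ for all }j\},\qquad R_n=\inf_{\hat f}\sup_{f\in\mathcal B^s_\pi}\mathbb E\|\hat f-f\|_p^p.$$
The *minimax exponent* is $\alpha_g(s,\pi,p)=\sup\{\alpha:R_n=O(n^{-\alpha})\}$. We allow randomized estimators, which does not change $R_n$ because the loss is convex.

The set $\mathcal B^s_\pi$ is a ball of $B^s_{\pi,\infty}$. We shall see that $\alpha_g$ is continuous in $s$, so it is also the exponent for any ball of $B^s_{\pi,r}$.

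### 2.2. The smoothness required for a given rate

It is convenient to invert the relation between $s$ and $\alpha$. For $0<\alpha<p/2$, write
$$x=\frac1\pi,\qquad y=\frac1p,\qquad w=x-y,\qquad \theta=\frac{2\alpha}p,\qquad v=\frac\theta{1-\theta}.$$
With $p$ fixed, define
$$S_g(v,w)=\inf\{s>w_+:R_n=O(n^{-\alpha})\},\qquad v>0.$$
In these co-ordinates, exponents (2) and (3) become respectively
$$S^+(v,w)=\max\{v\gamma,\ w+v(\gamma-y)\},\qquad S^-(v,w)=\max\{v\gamma,\ w+v(1-y)\}.$$
The sparse case corresponds to $vy<w$. Elsewhere $S^-=S^+=v\gamma$.

### 2.3. Three inequalities from Fourier analysis

(a) If the spectrum of $h$ lies in $M$ consecutive integers, $1\le\pi\le\infty$ and $0<q\le\infty$, then
$$\|h\|_q\le CM^{(1/\pi-1/q)_+}\|h\|_\pi\tag{5}$$
with an absolute constant. This is Nikolskii's inequality (DeVore and Lorentz, 1993) combined with Hölder's.

(b) Let $X$ be a random trigonometric polynomial of degree at most $2N$ that depends linearly on independent standard Gaussian variables, or on independent signs. If $\mathbb E|X(t)|^2\le\sigma^2$ for all $t$, then
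$$(\mathbb E\|X\|_\infty^p)^{1/p}\le C(1+j)^{1/2}\sigma.\tag{6}$$
This bound goes back to Salem and Zygmund (1954). It follows from Khinchin's inequality and $\|X\|_\infty\le C\|X\|_{p+j}$.

(c) For $2\le m<\infty$ there is a constant $C_m$ such that, for every $M$, some $E\subset\{1,\dots,M\}$ satisfies
$$|E|\ge M^{2/m},\qquad \|h\|_m\le C_m\|h\|_2\quad\text{for all $h$ with spectrum in }E.\tag{7}$$
This is trivial for $m=2$. For $m>2$ it is the $\Lambda(p)$-theorem of Bourgain (1989).

## 3. Kernels designed in the Fourier domain

### 3.1. From moduli to densities

Let $I_j=\{N,\dots,2N-1\}$, and let $a_l>0$ satisfy $\sum_{I_j}a_l^2\le C(1+j)^{-4}$. By inequality (6) there are signs for which $\|\sum_{I_j}\pm a_le_l\|_\infty\le C(1+j)^{-3/2}$. For small $c$,
$$g=1+c\,\mathrm{Re}\sum_{l\ge1}\pm a_le_l$$
is then a continuous probability density with $|g_l|$ proportional to $a_{|l|}$. It therefore suffices to specify $(a_l)$.

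### 3.2. Prescribed sets of weak frequencies

Take a sequence of triples $(u_k,H_k,z_k)$, $k\ge0$, with $0\le u_k\le1$, $H_k\le\gamma$ and $0<z_k\le1$. Level $j\ge3$ uses the triple $(u,H,z)$ whose index $k$ makes $j/2^k$ an odd integer. Each triple thus occurs on an arithmetic progression of levels.

Put $M=\lceil N^u/16\rceil$ and choose $E_j\subset 3N/2+\{1,\dots,M\}$ in one of two ways.

(a) *Interval design*: $E_j$ is the whole interval.

(b) *Thin design*, available when all $z_k\le\frac12$: if $C_{1/z}\le j$, then $E_j$ is the translate by $3N/2$ of a set satisfying (7) with $m=1/z$. Otherwise $E_j$ is empty.

For $j<3$ let $E_j$ be empty. For $l\in I_j$ define
$$a_l^{-2}=(1+j)^4N+N^{2\gamma}\,\mathbb I(l=N)+N^{2H}|E_j|^{-1}\,\mathbb I(l\in E_j),\tag{8}$$
omitting the last term if $E_j$ is empty. The first term allows us to use Section 3.1. Since $\gamma>1$ and $H\le\gamma$, the sum over $I_j$ is of order $N^{2\gamma}$. Hence $g\in\mathcal G_\nu$.

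In both designs,
$$\Big\|\sum_{l\in E_j}e_l\Big\|_{1/z}\preceq|E_j|M^{-z}.\tag{9}$$
This follows from the usual bound for the Dirichlet kernel, or from (7).

### 3.3. Scattered strong frequencies

Let $\frac12\le z<1$ and $\beta=N^{1-2z}/4$. For all large $j$ there is a set $\Omega_j\subset I_j$ such that
$$|\Omega_j|\le2\beta N,\qquad\Big\|\sum_{l\in I_j}\{1-\beta^{-1}\mathbb I(l\in\Omega_j)\}e_l\Big\|_\infty\le Cj^{1/2}N^z.\tag{10}$$
To see this, select each $l$ independently with probability $\beta$, as in random Fourier sampling (Candès *et al.*, 2006). The first bound has probability at least $\frac12$. In the second, the total variance is at most $4N^{2z}$ and the summands are at most $4N^{2z-1}=o(N^zj^{-1/2})$. Bernstein's inequality on a grid of $CN$ points gives that bound with probability tending to 1.

For the remaining $j$ let $\Omega_j$ be empty. Set
$$a_l=j^{-2}N^{z-1}\quad(l\in\Omega_j),\qquad a_l=N^{-\nu}\quad(l\in I_j\setminus\Omega_j).\tag{11}$$
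Section 3.1 applies. Also $\sum_{\Omega_j}a_l^{-2}\le j^4N^2$ and $|\Omega_j|\le N/2$, so $g\in\mathcal G_\nu$.

## 4. Asymptotic theory

### 4.1. The possible minimax exponents

**Theorem 1.** Let $g\in\mathcal G_\nu$ and $1<p<\infty$. Then $S=S_g$ has the following properties:

(a) $S^-\le S\le S^+$;

(b) $S$ is convex in $v$;

(c) $S$ is non-decreasing in $w$;

(d) $S(\lambda v,\lambda w)\ge\lambda S(v,w)$ for $0<\lambda<1$.

*Remark 1.* By (a) and (b), $S_g(\cdot,w)$ increases strictly and continuously from $w_+$ to $\infty$. Thus $\alpha_g$ is found by solving $S_g(v,w)=s$, and $\alpha_W\le\alpha_g\le\alpha^*$. In the dense case $\alpha_g=\alpha_W$ for every $g\in\mathcal G_\nu$, without any Riesz basis of vaguelettes. For the boxcar with $\pi=p=2$, this agrees with Johnstone and Raimondo (2004).

The next theorem is a converse.

**Theorem 2.** Fix $\nu>\frac12$ and $1<p<\infty$.

(i) Fix $1\le\pi<p$. A function of $v>0$ equals $S_g(\cdot,w)$ for some $g\in\mathcal G_\nu$ if and only if it is convex and lies between $S^-(\cdot,w)$ and $S^+(\cdot,w)$.

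(ii) Let $p>2$. A function on $\{v>0,\ 0<w\le\frac12-1/p\}$, which corresponds to $2\le\pi<p$, is the restriction of $S_g$ for some $g\in\mathcal G_\nu$ if and only if it has properties (a)–(d).

In both cases $g$ can be chosen to be a continuous probability density for which $R_n=n^{-\alpha_g+o(1)}$ at all the parameters concerned.

*Remark 2.* In part (i) the graphs of $S^-$ and $S^+$ enclose a non-degenerate triangle. Every convex curve through it from $(0,w)$ to $(wp,\gamma wp)$ occurs. Hence $\alpha^*$ is attained, and an exponent can have any finite number of elbows or infinitely many. Example (4) comes from $p=2$, $\pi=1$, $\nu=\frac32$ and $S=(1+v)^2/2$ for $v\le1$.

*Remark 3.* We do not know whether properties (a)–(d) remain sufficient when $\pi$ varies over a range extending below 2. Our construction uses the boundedness on $L^\pi$ of the projection onto a set satisfying (7). The joint dependence on $p$ is not classified either.

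### 4.2. Where the WaveD exponent is optimal

The equality $\alpha_g=\alpha_W$ can be described in all three parameters at once. For $0\le x\le1$ let
$$\omega_N(x)=\sup\{\phi(0):\phi\in\mathcal T_N,\ \|g*\phi\|_2\le1,\ \|\phi\|_{1/x}\le N^{\gamma-x}\},\tag{12}$$
and define the *critical index* $\pi_g$ by
$$1/\pi_g=\max\Big\{x\in[0,1]:\limsup_{N\to\infty}\frac{\log\omega_N(x)}{\log N}=\gamma\Big\}.$$

**Theorem 3.** For $g\in\mathcal G_\nu$, the index $\pi_g\in[1,\infty]$ is well defined. Let $1<p<\infty$ and $s>(1/\pi-1/p)_+$.

(i) If $\pi\ge\pi_g$, then $\alpha_g=\alpha_W$.

(ii) If $\pi<\pi_g$, then $\alpha_g>\alpha_W$ throughout the sparse case.

(iii) For every $\nu>\frac12$, every number in $[1,\infty]$ is the critical index of a continuous probability density in $\mathcal G_\nu$.

*Remark 4.* Thus, if $\alpha_W$ is optimal at one sparse point $(s,\pi,p)$, it is optimal for every smoothness, every loss and every $\pi'\ge\pi$. Expression (12) is a modulus of continuity for point evaluation, in the sense of Donoho (1994). Here it decides a question about integrated losses.

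*Remark 5.* Ordinary smooth kernels have $\pi_g=1$, in agreement with the lower bounds cited in Section 1. Boxcars of badly approximable width have $\pi_g=\infty$. Both facts are checked in Appendix B.3. The two examples that motivated $C_\nu$ therefore lie at opposite ends of the scale.

*Remark 6.* Our estimators are minimum distance rules, analysed by optimal recovery in the spirit of Donoho *et al.* (1995), or are obtained abstractly from minimax rules. Unlike WaveD, they use the values of $s$ and $\pi$.

## Appendix A: Proof of theorem 1

### A.1. Outline

Consider model (1) with $\varepsilon=1$. For a compact convex set $K\subset\mathcal T_N$ containing 0, let $Q(K)$ be the infimum of those $\delta$ for which some estimator satisfies
$$\sup_{f\in K}P_f(\|\hat f-f\|_p>\delta)\le\tfrac14.$$
Write $Q_N(R,x)$ for its value at $K=\{f\in\mathcal T_N:\|f\|_{1/x}\le R\}$. Put
$$D_N(v,w)=\sup_{R>0}\frac{Q_N(R,x)^{1+v}}R,\qquad L(v,w)=\limsup_{N\to\infty}\frac{\log D_N(v,w)}{\log N}.$$
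We shall prove four claims:

(a) $S_g\le S^+$ (claim 1);

(b) $L\ge S^-$ (claim 2);

(c) $S_g=L$ (claim 3);

(d) $D_N(\lambda v,\lambda w)\ge c\,D_N(v,w)^\lambda$ for $0<\lambda<1$ (claim 4).

These give properties (a) and (d) of the theorem. The function $\log D_N$ is a supremum of affine functions of $v$. Hence $L$ is convex in $v$, which gives property (b). Property (c) holds because the sets $K$ grow with $x$.

### A.2. Proof of claim 1

**Lemma 1.** Let $A$ be a Fourier multiplier whose symbol $(A_l)$ is supported in at most $CN^u$ consecutive integers of $[-2N,2N]$. Suppose that $\sum_l|A_l/g_l|^2\preceq N^{2H}$, and that $\|Af\|_{1/x}\le R\preceq N^{-s}$ for all $f$ in some class. Then $Af$ has an estimator whose error $h$ satisfies, uniformly over the class,
$$(\mathbb E\|h\|_p^p)^{1/p}\preceq\varepsilon^\theta N^{(1-\theta)(\Gamma-s)},\qquad\Gamma=vH+u(x-y-vy)_+.$$

We call $\Gamma$ the *cost* of the piece $Af$.

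*Proof.* Fourier inversion gives the observation $Af+\varepsilon X$, where $X$ is Gaussian with $\mathbb E|X(t)|^2=\sum_l|A_l/g_l|^2$. Among polynomials with spectrum in the given interval and $L^{1/x}$-norm at most $R$, choose one nearest to this observation in the supremum norm. Then
$$\|h\|_\infty\le2\varepsilon\|X\|_\infty,\qquad\|h\|_{1/x}\le2R.$$
With $q=(1-\theta)p$, so that $1/q=y+vy$, we have
$$\|h\|_p\le\|h\|_\infty^\theta\|h\|_q^{1-\theta}.\tag{13}$$
Apply (6) to the first factor and (5) to the second, and use $\theta=(1-\theta)v$. ∎

Take $A=\Delta_j$, $u=1$ and $H=\gamma$. The cost is $S^+(v,w)$. If $s$ exceeds it, the errors sum over $j$ to $O(\varepsilon^\theta)$. Hence $R_n=O(n^{-\alpha})$, which proves claim 1.

### A.3. Proof of claim 2

Let $\phi\in\mathcal T_N$ satisfy $\|g*\phi\|_2\le1$. The error probabilities of any test between $0$ and $\phi$ sum to at least $2P\{\mathcal N(0,1)>\frac12\}>\frac12$. Hence $Q_N(\|\phi\|_\pi,x)\ge\|\phi\|_p/2$. After rescaling,
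$$D_N(v,w)\ge c\,\|\phi\|_p^{1+v}/\|\phi\|_\pi\qquad\text{whenever }\|g*\phi\|_2\le C.\tag{14}$$
The Fejér kernel $F_N$ has $\|g*F_N\|_2\le\|g\|_2$ and $\|F_N\|_{1/x}\asymp N^{1-x}$. So $L\ge w+v(1-y)$.

It remains to show that $L\ge v\gamma$. For $f\in\mathcal T_N$ a sufficient statistic is $f+X$, where $X\in\mathcal T_N$ is stationary Gaussian with variance $V_N$. Let $f$ be an independent copy of $X$. Given the data, each $f(t)$ is Gaussian with variance $V_N/2$. Any estimator therefore satisfies
$$P\{|\hat f(t)-f(t)|\le2\delta\}\le3\delta V_N^{-1/2}.$$
If $\|\hat f-f\|_p\le\delta$, this event occurs on at least half of $T$. Taking $\delta=V_N^{1/2}/12$, Markov's inequality gives $P(\|\hat f-f\|_p\le\delta)\le\frac12$.

By (6), $P(\|f\|_\infty\le R)\ge\frac34$ for $R=C(1+j)^{1/2}V_N^{1/2}$. If $Q_N(R,x)<\delta$, some estimator would succeed with probability at least $\frac9{16}$, a contradiction. Thus $Q_N(R,x)\ge\delta$ and $D_N\succeq N^{v\gamma}$.

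### A.4. Proof of claim 3

The next lemma uses the majority device of Nemirovsky and Yudin (1983).

**Lemma 2.** Let $K\ne\{0\}$ be as in Appendix A.1 and let $k\ge1$ be an integer. At noise level $\kappa\ge1$ there is a $K$-valued estimator with
$$\sup_{f\in K}P_f\{\|\hat f-f\|_p>4\kappa k^{1/2}Q(K)\}\le\exp(-k/8).$$

*Proof.* The two-point test above shows that $Q(K)>0$. By adding independent Gaussian noise, split the observation into $k$ independent observations at noise level $\tau=\kappa k^{1/2}$. Since $f/\tau\in K$, each yields an estimate within $2\tau Q(K)$ of $f$ with probability at least $\frac34$.

By Hoeffding's inequality, more than half of these succeed, except with probability $\exp(-k/8)$. Choose a point of $K$ within $2\tau Q(K)$ of more than half of the estimates, or 0 if there is none. When a majority succeeds, such a point exists and is within $4\tau Q(K)$ of $f$. ∎

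We first show that $L\le S_g$. Suppose that $s>w_+$ and $R_n=O(n^{-\alpha})$. The minimax risk increases with the noise level, and $\mathcal B^s_\pi$ is bounded in $L^p$. So the risk is at most $C\varepsilon^{p\theta}$ for every $\varepsilon>0$.

Given $N$ and $R$, put $\varepsilon=cN^{-s}/R$. If $f\in\mathcal T_N$ and $\|f\|_\pi\le R$, then $\varepsilon f\in\mathcal B^s_\pi$. Scaling and Markov's inequality give $\varepsilon Q_N(R,x)\le C\varepsilon^\theta$. Equivalently, $Q_N(R,x)^{1+v}\le CRN^s$. Hence $L\le S_g$. In particular $L$ is finite, and being convex it is continuous in $v$.

Conversely, let $s>L(v,w)$. Then $D_N\le CN^{s-\delta}$ for some $\delta>0$, and $s>w_+$ by claim 2. The symbol of $\Delta_j$ lies in $[0,1]$. Applying $\Delta_j$ to the data and adding independent noise therefore produces model (1) with $\Delta_jf$ in place of $f$.

Divide by $\varepsilon$ and apply lemma 2 with $R=N^{-s}/\varepsilon$ and $k=\lceil8p\log n\rceil$. Except with probability $n^{-p}$, the error for $\Delta_jf$ is at most
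$$4k^{1/2}\varepsilon\,Q_N(R,x)\le Ck^{1/2}\varepsilon^\theta N^{-(1-\theta)\delta}.$$
By (5) it never exceeds $CN^{w_+-s}$. Summing over $j$ gives $R_n\le C\log(n)^{p/2}n^{-\alpha}$. By continuity of $L$ the same argument applies to a slightly larger $v$, which removes the logarithm. Thus $S_g\le L$.

### A.5. Proof of claim 4

Fix $R$ and write $Q=Q_N(R,x)$ and $x'=y+\lambda w$. Split the observation into two independent observations at noise level $\sqrt2$. Apply lemma 2 with $k=17$ to the first. This gives $\hat f_1\in\mathcal T_N$ with $\|f-\hat f_1\|_{1/x}\le2R$, and with $\|f-\hat f_1\|_p\le CQ$ except with probability $\frac18$. On that event Hölder's inequality gives
$$\|f-\hat f_1\|_{1/x'}\le R':=(2R)^\lambda(CQ)^{1-\lambda}.$$

Subtract $g*\hat f_1$ from the second observation, and estimate $f-\hat f_1$ by lemma 2. The combined estimator has error at most $CQ_N(R',x')$ with probability at least $\frac34$. By the definition of $Q$, we must have $Q\le CQ_N(R',x')$. Hence
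$$D_N(\lambda v,\lambda w)\ge c\,\frac{Q^{1+\lambda v}}{R^\lambda Q^{1-\lambda}}=c\left(\frac{Q^{1+v}}R\right)^\lambda.$$
Taking the supremum over $R$ proves claim 4, and with it theorem 1.

## Appendix B: Proofs of theorems 2 and 3

### B.1. Proof of theorem 2

Necessity is theorem 1. Let $S$ satisfy the conditions of part (i) or part (ii).

#### B.1.1. Supporting lines

Take $(v_0,w_0)$ in the domain of $S$. In part (i), $w_0$ is the fixed value of $w$. Let $v\mapsto vd+uw_0$ be a supporting line of $S(\cdot,w_0)$ at $v_0$.

The bounds on $S$ give $S(0+,w_0)=w_0$ and $S(v,w_0)\ge w_0+v(1-y)$. They also give $S(v,w_0)\ge v\gamma$, with equality for $v\ge w_0/y$. By convexity,
$$1-y\le d\le\gamma,\qquad0\le u\le1.$$
Evaluating the line at $v=w_0/y$ shows that $H:=d+uy\le\gamma$. Put $z=y+w_0$ and
$$P(v,w)=vd+u\min(w,w_0).$$

We have $P\le S$ on the whole domain. In part (i) this is immediate. In part (ii) it follows from property (c) when $w\ge w_0$. When $w=\lambda w_0$ with $\lambda<1$, property (d) gives
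$$S(v,w)\ge\lambda S(v/\lambda,w_0)\ge vd+uw.$$

Thus $S$ is the supremum of the functions $P$. They depend continuously on $(u,H,z)$, so a countable dense subset of these triples has the same supremum. List that subset, with repetitions if necessary. Let $g$ be given by (8), with the interval design in part (i) and the thin design in part (ii).

#### B.1.2. Lower bound

Fix a listed triple and a level that uses it, with $E_j$ non-empty. Put
$$\Phi=N^H|E_j|^{-1}\sum_{l\in E_j}e_l,\qquad\phi=\mathrm{Re}\,\Phi\in\mathcal T_{2N}.$$
By (8), $\|g*\phi\|_2\le C$. Projection onto the positive frequencies is bounded on $L^p$, and $\Phi(0)=N^H$. So (5) gives
$$\|\phi\|_p\ge c\|\Phi\|_p\ge cM^{-y}N^H\ge cN^d.$$
By (9) and (5), $\|\phi\|_\pi\preceq N^b$, where
$$b=H-u\min(x,z)=d-u\min(w,w_0).$$
Now (14) gives $D_{2N}\succeq N^{P(v,w)}$ at infinitely many levels. By claim 3, $S_g\ge S$.

The same two-point test shows that the minimax risk over $\mathcal B^s_\pi$ is at least $c(\varepsilon N^d)^p$ at noise level $\varepsilon=c(1+j)^{-C}N^{-s-b}$. Here $s+b>d>0$. The levels concerned have bounded gaps, and the risk is monotone in $\varepsilon$. Hence $R_n\ge n^{-\alpha-o(1)}$ along all $n$, where $\alpha$ corresponds to the root $v$ of $P(v,w)=s$. The infimum of these roots is the root of $S(v,w)=s$. The last assertion of the theorem will therefore follow from $S_g=S$.

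#### B.1.3. Upper bound

Fix $(v,w)$ and $s>S(v,w)$. Let $U_j$ be the projection onto the frequency $N$. Using the triple of level $j$, define a multiplier $B_j$ as follows.

(a) If $E_j$ is empty, then $B_j=0$.

(b) Otherwise, if $w\le w_0$, its symbol is $\chi\{(l-3N/2)/(2M)\}$. This equals 1 on $E_j$ and is supported in $(N,2N)$.

(c) Otherwise $B_j$ is the projection onto $E_j$. This occurs only in part (ii), with $2\le\pi<1/z$, so (7) gives
$$\|B_jh\|_\pi\le\|B_jh\|_{1/z}\le j\|h\|_2\le j\|h\|_\pi.\tag{15}$$

Let bars denote the reflected multipliers, and put $A=\mathrm{Id}-\sum_j(U_j+\bar U_j+B_j+\bar B_j)$. Then
$$f=2\,\mathrm{Re}\sum_j(U_jf+B_jf)+\sum_jA\Delta_jf.$$
Each block $I_j$ meets the spectra of at most two of the $\Delta_i$, and conversely. So for $f\in\mathcal B^s_\pi$ every piece at level $j$ has $L^\pi$-norm $\preceq N^{-s}$. We apply lemma 1 to each piece.

The piece $U_jf$ has a single frequency, and its cost is $v\gamma\le S(v,w)$.

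The symbol of $A\Delta_j$ lies in $[0,1]$ and vanishes wherever the second or third term of (8) is present. Its noise variance is thus $\preceq N^2$, and its cost is $v+(w-vy)_+\le S^-(v,w)$.

The piece $B_jf$ has spectrum in $O(N^u)$ consecutive integers and noise variance $\preceq N^{2\max(H,1)}$. In case (c), inequality (15) lets us use lemma 1 with $z$ in place of $x$. In either case its cost is
$$v\max(H,1)+u\{\min(w,w_0)-vy\}_+\le\max\{S^-(v,w),P(v,w)\}\le S(v,w).$$

All costs are at most $S(v,w)<s$, and the constants are uniform over levels. The errors therefore sum to $O(\varepsilon^\theta)$. Hence $S_g\le S$, which completes the proof.

### B.2. Proof of theorem 3, parts (i) and (ii)

The Cauchy–Schwarz inequality gives $\omega_N(x)\le V_N^{1/2}$. The choice $\phi=cV_N^{-1/2}\sum_{|l|\le N}|g_l|^{-2}e_l$ gives $\omega_N(0)\ge cN^\gamma$. For $x'<x$, inequality (5) gives
$$N^{x'-x}\omega_N(x')\le\omega_N(x)\le C\omega_N(x').$$
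The upper limit in the definition of $\pi_g$ is therefore continuous and non-increasing in $x$, and it equals $\gamma$ at 0. So $\pi_g$ is well defined.

Suppose that $\pi\ge\pi_g$. A maximizer in (12) has $\|\phi\|_p\ge cN^{-y}\omega_N(x)$. Then (14) and claim 3 yield
$$S_g\ge(1+v)(\gamma-y)-(\gamma-x)=w+v(\gamma-y).$$
With theorem 1 this gives $S_g=S^+$, which is part (i).

Now suppose that $\pi<\pi_g$ and $vy<w$. Then $\omega_N(x)\le CN^{\gamma-\delta}$ for some $0<\delta<x$. For all $\phi\in\mathcal T_N$,
$$|\phi(0)|\le CN^{\gamma-\delta}\|g*\phi\|_2+CN^{x-\delta}\|\phi\|_\pi.$$
By the Hahn–Banach theorem, $\phi(0)$ is a sum of two linear functionals, each bounded by one of these terms. By Riesz representation and translation invariance, there is thus $\psi\in\mathcal T_N$ with
$$\|\psi\|_2\le CN^{\gamma-\delta},\qquad\|\phi-\psi*g*\phi\|_\infty\le CN^{x-\delta}\|\phi\|_\pi\quad(\phi\in\mathcal T_N).\tag{16}$$

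We observe $\Delta_jf+\varepsilon X$ as in lemma 1. Choose the nearest element of $\{\phi\in\mathcal T_N:\|\phi\|_\pi\le N^{-s}\}$ in the norm
$$\|\phi\|_*=\max(N^{-\gamma}\|\phi\|_\infty,\ N^{\delta-\gamma}\|\psi*g*\phi\|_\infty).$$
Put $Z=2\|X\|_*$. By (6) and (16), $\mathbb EZ^p\preceq1$. The error $h$ satisfies $\|h\|_\pi\le2N^{-s}$ and $\|h\|_*\le\varepsilon Z$. Hence
$$\|h\|_\infty\le\varepsilon ZN^\gamma,\qquad\|h\|_\infty\le\varepsilon ZN^{\gamma-\delta}+CN^{x-\delta-s}.\tag{17}$$

If the first term of the last sum is the larger, then (13) and (5) give
$$\|h\|_p\le C(\varepsilon Z)^\theta N^{(1-\theta)(S^+-v\delta-s)}.$$
Otherwise $\|h\|_\infty\le CN^{x-\delta-s}$. Since $vy<w$, we have $q=(1-\theta)p>\pi$, and
$$\|h\|_q\le\|h\|_\pi^{\pi/q}\|h\|_\infty^{1-\pi/q}\le CN^{-s+(1-\delta/x)(w-vy)}.$$
Together with (13) and the first bound in (17), this gives
$$\|h\|_p\le C(\varepsilon Z)^\theta N^{(1-\theta)\{S^+-\delta(w-vy)/x-s\}}.$$

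Taking moments and summing over $j$, we obtain
$$S_g(v,w)\le\max\big[w,\ S^+(v,w)-\delta\min\{v,(w-vy)/x\}\big]<S^+(v,w).$$
By remark 1, this proves part (ii).

### B.3. Proof of theorem 3, part (iii), and remark 5

*Index 1.* Let $|g_l|\asymp|l|^{-\nu}$; Section 3.1 supplies such a density. The function $\phi=cN^{\gamma-1}F_{N/4}\,\mathrm{Re}\,e_{3N/4}$ is feasible in (12) for $x=1$, and $\phi(0)\asymp N^\gamma$.

*Indices in $(1,2]$.* Take kernel (11) with $\frac12\le z<1$, and let
$$\phi=cN^{\gamma-1}\,\mathrm{Re}\sum_{l\in I_j\setminus\Omega_j}e_l\in\mathcal T_{2N}.$$
Then $\phi(0)\asymp N^\gamma$ and, for small $c$, $\|g*\phi\|_2\le1$. Write the sum as a Dirichlet kernel minus a sum over $\Omega_j$, and bound the latter in $L^2$. For small $c$ this gives
$$\|\phi\|_{1/z}\le cN^{\gamma-1}(CN^{1-z}+|\Omega_j|^{1/2})\le N^{\gamma-z}.$$
So $1/\pi_g\ge z$.

Conversely, for any real $\phi$ with $\|g*\phi\|_2\le1$, expressions (10) and (11) give, for large $j$,
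$$\Big|\sum_{l\in I_j}\phi_l\Big|\le Cj^{1/2}N^z\|\phi\|_1+\beta^{-1}\sum_{l\in\Omega_j}|\phi_l|\preceq N^z\|\phi\|_1+N.$$
The lowest frequencies contribute $O(1)$. Summing over blocks yields $\omega_N(x)\preceq N^{\gamma-x+z}+N$. The exponent is below $\gamma$ when $x>z$, so $\pi_g=1/z$.

*Indices in $(2,\infty)$.* Given $\pi_0$ in this range, choose $p>\pi_0$ and put $w_0=1/\pi_0-y$. The function
$$S=\max\{S^-,\ v(\gamma-y)+\min(w,w_0)\}$$
has properties (a)–(d), so theorem 2 provides a kernel with $S_g=S$ for $2\le\pi<p$. We have $S=S^+$ for $w\le w_0$, whereas $S<S^+$ for $w>\max(w_0,vy)$. Parts (i) and (ii) of theorem 3 force $\pi_g=\pi_0$.

*Index $\infty$.* Take kernel (8) with every $E_j$ empty. For $\phi$ feasible in (12), bound the coefficients at $\pm2^i$ by $\|\phi\|_1$ and the others by the Cauchy–Schwarz inequality. This gives $\omega_N(x)\preceq N^{\gamma-x}+N$, so $\pi_g=\infty$.

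*The boxcar.* Here $|g_l|\asymp\mathrm{dist}(la,\mathbb Z)/|l|$ with $a$ badly approximable, and $\gamma=2$ by proposition 2 of Johnstone *et al.* (2004). The points $la$, $|l|\le N$, are $c/N$-separated modulo 1. Hence the $k$th largest of the corresponding numbers $|g_l|^{-1}$ is at most $CN^2/k$.

For $0<x\le\frac12$, a feasible $\phi$ has $\|\phi\|_2\le N^{2-x}$. Apply the Cauchy–Schwarz inequality separately to the $m=\lceil N^x\rceil$ weakest frequencies and to the rest. We obtain
$$\phi(0)\le m^{1/2}N^{2-x}+CN^2m^{-1/2}\le CN^{2-x/2}.$$
Thus $\pi_g=\infty$.
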